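\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{indentfirst}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\id}{\mathrm{id}}
\newcommand{\dd}{\mathsf d}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{Causal Finite-Time Stabilization of a Reaction--Diffusion Equation on Time-Varying Domains: A Log-Log Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how regular in time the motion of a domain must be for a controller that knows only its past to bring a diffusion process to rest in finite time. The plant is a linear reaction--diffusion equation with constant coefficients in any dimension. It has Neumann actuation on the fixed boundary components and a homogeneous Dirichlet condition on the moving ones. The motion is $C^4$ in space, and its $n$th time derivative is bounded by $M_n$, where $(M_n)$ is log-convex. We give a necessary and sufficient condition on $(M_n)$. If $M_n\ge c^n(n!)^s$ for some $c>0$ and $s>1$, the condition is
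\[
\sum_n \frac{\log\log M_n}{n^2}<\infty,
\]
and convergence of this series is sufficient without the growth assumption. When the condition holds, a linear sampled-data feedback reaches zero in any prescribed time. When it fails, every causal law fails on some arbitrarily small smooth motion, whatever the horizon and the nonzero initial state. We also obtain two-sided bounds on the least control time. For Gevrey motions of order $s\ge1$, the logarithm of the least causal control cost in a short time $T$ has order $T^{-\max\{1,s-1\}}$.
\end{abstract}

\noindent{\bf Key words:}\hspace{2mm} parabolic equation; time-varying domain; causal feedback; finite-time stabilization; Denjoy--Carleman class.

\section{Introduction}
\subsection{Background}
In crystal growth and related processes, heat diffuses in a region whose shape changes during operation. A standard model is
\begin{equation}\label{eq:source}
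\begin{cases}
u_t=\alpha u_{xx}-\dot l(t)u_x+\lambda_0u, & 0<x<l(t),\\
u(0,t)=0,\qquad u_x(l(t),t)=U(t).
\end{cases}
\end{equation}
Izadi, Abdollahi and Dubljevic \cite{izadi} stabilized \eqref{eq:source} by backstepping, assuming that
\begin{equation}\label{eq:analytic}
|l^{(n)}(t)|\le D^{n+1}n!,\qquad n\ge0.
\end{equation}
With real-time implementation in view, Yan, Liu and Han \cite{yan} replaced the backstepping kernel by the output of a neural operator. Under \eqref{eq:analytic}, they proved exponential decay on finite horizons, and on the infinite horizon for periodic $l$. They also asked for an extension to higher dimensions.

The operator in \cite{yan} takes a whole boundary trajectory as its input, whereas a real-time controller has seen only the past. Under \eqref{eq:analytic} this makes no difference, because the past of an analytic function determines its future. We ask what a controller can achieve once the motion is no longer predictable.

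Existing results do not decide this question. Constructions of time-dependent backstepping kernels usually require Gevrey regularity of order at most two in time \cite{meurer,survey}. Time-invariant kernels avoid this for reaction coefficients of a special form \cite{chen}. When the actuator sits at the moving end of an interval with prescribed growth, rapid stabilization was obtained in \cite{li}, and finite-time stabilization of a linearized cross-diffusion system in \cite{cauvin}. On fixed domains, finite-time stabilization of the heat equation is due to Coron and Nguyen \cite{coron} in one dimension and to Xiang \cite{xiang} in any dimension. Carleman estimates \cite{fursikov} and the quantitative Riccati approach of \cite{xxz} accommodate time-dependent coefficients, but the resulting controls use the future values of those coefficients.

Two other lines of work are related to ours. Insensitizing controls \cite{lissy,ervedoza} reduce the first-order effect of an uncertain, time-independent boundary. For stochastic heat equations with multiplicative noise, adapted null controls can fail to exist \cite{huang}. We know of no earlier necessary and sufficient condition for causal null control on a moving domain.

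\subsection{Contributions and Novelties}
We replace the right-hand side of \eqref{eq:analytic} by a log-convex sequence $M_n$ and work in any dimension. The plant, described in Section~\ref{sec:prelim}, has constant coefficients, a fixed actuated boundary and a moving Dirichlet boundary. It includes \eqref{eq:source}. Let $\rho(\tau)$ be the largest displacement that a scalar motion with these derivative bounds can make in time $\tau$, starting from rest.

(1) Causal finite-time stabilization is possible if and only if
\[
\int_0\frac{d\tau}{\tau\log(1/\rho(\tau))}<\infty
\]
(Theorem~\ref{thm:main}). The positive direction uses a linear feedback. The negative direction covers all causal laws with square-integrable controls, with no continuity or uniform bound required.

(2) If the class of motions contains a Gevrey class of order greater than one, the criterion becomes $\sum n^{-2}\log\log M_n<\infty$ (Theorem~\ref{thm:loglog}). Every Gevrey class satisfies it. For $M_n/M_{n-1}=\exp(\exp(n^a))$ with $a>0$, it holds exactly when $a<1$. In particular, $C^\infty$ regularity alone is not enough.

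(3) We bound from both sides the least time needed with a given control budget. For Gevrey motions of order $s$, the logarithm of the causal cost has the classical order $1/T$ when $s\le2$, and the larger order $T^{-(s-1)}$ when $s>2$ (Corollary~\ref{cor:gevrey}).

(4) On either side of the threshold, any exponential decay rate is achieved on the infinite horizon, without periodicity and with approximate gains (Corollary~\ref{cor:rapid}).

The threshold comes from a balance between two effects. An error in the position of the boundary can be confined, by a change of coordinates, to a thin layer where a suitably controlled state remains moderate. One sampling interval of length $\tau$ therefore reduces the state by a power of $\rho(\tau)$, up to an exponentially small term, at a cost $e^{C/\tau}$. Conversely, an unannounced pulse of the boundary leaves a trace whose relative size is a power of $\rho(c\tau)$, and within time $\tau$ the actuator reaches that trace only with attenuation $e^{-c/\tau}$.

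\subsection{Organization}
Section~\ref{sec:prelim} fixes the model and the notion of a causal law. The feedback is constructed in Section~\ref{sec:positive}, and the obstruction is proved in Section~\ref{sec:negative}. Section~\ref{sec:examples} makes the criterion explicit and applies it to \eqref{eq:source}. Section~\ref{sec:conclusion} contains closing comments.

\section{Preliminaries}\label{sec:prelim}
Let $\Omega\subset\R^d$, $d\ge1$, be a bounded connected open set with smooth boundary and outward normal $\nu$. Write $\partial\Omega=\Gamma_0\cup\Gamma$, where $\Gamma_0$ and $\Gamma$ are disjoint nonempty unions of boundary components. Fix $\kappa\in(0,1)$ and an open neighborhood $\mathcal O$ of $\Gamma_0$ whose closure does not meet $\Gamma$. Near $\Gamma$, let $\pi$ be the nearest-point projection onto $\Gamma$, and let $\dd$ be the signed distance to $\Gamma$, positive in $\Omega$.

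\begin{assumption}\label{as:M}
We have $1\le M_0\le M_1$, and the ratios $m_n:=M_n/M_{n-1}$ are nondecreasing and tend to infinity.
\end{assumption}

Let $C^4$ be the Banach space of maps $\R^d\to\R^d$ with bounded continuous derivatives up to order four. For smooth $Y:\R\to C^4$, set
\[
\|Y\|_M:=\sup_{n\ge0,\ t\in\R}M_n^{-1}\|\partial_t^nY(t)\|_{C^4}.
\]

\begin{assumption}\label{as:X}
The motion $X:\R\times\R^d\to\R^d$ satisfies $\|X-\id\|_M\le1$, $X(t,y)=y$ for $y\in\mathcal O$, and $|X(t,y)-X(t,y')|\ge\kappa|y-y'|$ for all $t,y,y'$.
\end{assumption}

Both assumptions are in force throughout, and $\mathcal U$ denotes the set of all such motions. Each $X(t)$ is a diffeomorphism of $\R^d$. With $\Omega(t):=X(t,\Omega)$ and $\Gamma(t):=X(t,\Gamma)$, the plant is
\begin{equation}\label{eq:plant}
\begin{cases}
u_t=\alpha\Delta u+\lambda_0u &\text{in }\Omega(t),\ t>0,\\
u=0 &\text{on }\Gamma(t),\\
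\partial_\nu u=U &\text{on }\Gamma_0,
\end{cases}
\end{equation}
where $\alpha>0$, $\lambda_0\in\R$ and $u(0)=u_0\in L^2(\Omega(0))$. Since $\mathcal U$ is invariant under time translation, the choice of initial time is immaterial.

\begin{definition}\label{def:causal}
A causal law on $[0,T]$ assigns to each motion $X$ and initial state $u_0$ a control $U(X,u_0)\in L^2(\Gamma_0\times(0,T))$ in such a way that, for $0<t\le T$,
\[
X=X'\text{ on }(-\infty,t]\quad\Longrightarrow\quad U(X,u_0)=U(X',u_0)\text{ on }(0,t).
\]
It stabilizes \eqref{eq:plant} in time $T$ with cost $R$ if $u(T)=0$ and $\|U\|_{L^2}\le R\|u_0\|_{L^2}$ for all $X\in\mathcal U$ and all $u_0$. We write $\mathcal T(R)$ for the infimum of the times $T$ for which such a law exists.
\end{definition}

Every well-posed feedback that uses the past of the state and of the motion, and produces square-integrable controls, defines a causal law. Controls are extended by zero after $T$.

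To measure how unpredictable the motion is, define
\begin{equation}\label{eq:rho}
\rho(\tau):=\sup\big\{|h(\tau)|:\ h\in C^\infty(\R),\ h=0\text{ on }(-\infty,0],\ |h^{(n)}|\le M_n\text{ for all }n\ge0\big\}.
\end{equation}
This function is nondecreasing and Lipschitz. Taylor's formula gives
\begin{equation}\label{eq:taylor}
\rho(\tau)\le M_n\tau^n/n!,\qquad n\ge0.
\end{equation}
For large $r$, put
\begin{equation}\label{eq:Theta}
\Lambda(r):=\log\frac1{\rho(1/r)},\qquad I(r):=\int_r^\infty\frac{dx}{x\Lambda(x)},\qquad \Theta(r):=\frac1r+I(r).
\end{equation}
We allow $\Lambda=\infty$, with $1/\infty=0$. The function $\Lambda$ is nondecreasing, and $\Lambda(r)/\log r\to\infty$ by \eqref{eq:taylor}. Finiteness of $I(r)$ does not depend on the large number $r$, so we simply write $I<\infty$ or $I=\infty$.

In the proofs we take $\alpha=1$ and $\lambda_0=0$. A dilation of space achieves the first normalization and only replaces the norm of $C^4$ by an equivalent one. Multiplication by $e^{-\lambda_0t}$ achieves the second. It shifts decay rates by $\lambda_0$ and changes norms on bounded time intervals by bounded factors. Unlabelled norms are $L^2$ norms, and the positive constants $c,C$ may change from line to line.

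The function $v(y,t):=u(X(t,y),t)$ satisfies
\begin{equation}\label{eq:pullback}
\mathcal L_Xv:=v_t-\dv(a_X\nabla v)-\beta_X\cdot\nabla v=0\quad\text{in }\Omega,
\end{equation}
with $v=0$ on $\Gamma$ and $\partial_\nu v=U$ on $\Gamma_0$, where
\[
a_X=(DX^{\top}DX)^{-1},\qquad \beta_X=a_X\nabla\log|\det DX|+(DX)^{-1}X_t.
\]
Solutions are the usual weak solutions of \eqref{eq:pullback} in $C([0,T];L^2)\cap L^2(0,T;H^1)$. The identity $\frac12\frac d{dt}\|u\|^2+\|\nabla u\|^2=\int_{\Gamma_0}Uu$ and the trace inequality give
\begin{equation}\label{eq:energy}
\|u(t)\|\le C\big(\|u(t_0)\|+\|U\|_{L^2(\Gamma_0\times(t_0,t))}\big),\qquad 0\le t-t_0\le1,
\end{equation}
uniformly over $\mathcal U$.

We use the weak maximum principle, Hopf's lemma, maximal $L^2$ regularity and the following local estimate; see \cite{lsu,lieberman}. Suppose that $\mathcal L_Xv=0$ in $(\Omega\cap B(y,2h))\times(t-4h^2,t]$ and that $v$ vanishes on $\Gamma$, where $h\le1$ and the ball does not meet $\Gamma_0$. Then $\nabla v$ is continuous up to $\Gamma$ in this cylinder, and
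\begin{equation}\label{eq:local}
|\nabla v(y,t)|\le Ch^{-1-d/2}\sup_{t-4h^2<t'\le t}\|v(t')\|_{L^2(\Omega\cap B(y,2h))}.
\end{equation}

\section{Stabilization via causal feedback}\label{sec:positive}
The controller computes its input from a forecast $\hat X$ of the motion. We first build an input whose large transient stays away from the forecast boundary. We then apply it to the true plant and iterate. All constants in this section are uniform over $\mathcal U$.

\subsection{A control with a moderate boundary layer}
Enlarge $\Omega$ by a thin collar across $\Gamma_0$ to a smooth connected domain $G\subset\Omega\cup\mathcal O$, so that $\Gamma\subset\partial G$. Fix a ball $\omega\Subset G\setminus\overline\Omega$. By \cite[Lemma 1.1]{fursikov}, there is a smooth function $\eta_0$ on $\overline G$ with
\[
\eta_0>0\text{ in }G,\qquad \eta_0=0\text{ on }\partial G,\qquad \nabla\eta_0\ne0\text{ on }\overline G\setminus\omega.
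\]
For $\hat X\in\mathcal U$ and $0<\tau\le1$, let
\[
G(t):=\hat X(t,G),\qquad Q:=\{(x,t):x\in G(t),\ 0<t<\tau\},\qquad Q_\omega:=\omega\times(0,\tau),
\]
and put $\eta(\cdot,t):=\eta_0\circ\hat X(t)^{-1}$. The next lemma is a version of the Fursikov--Imanuvilov estimate with bounded weights. We include its proof because uniformity in $\hat X$ and $\tau$ is essential.

\begin{lemma}\label{lem:carleman}
There exist $A,\mu_0,C\ge1$ with the following property. Let $\mu\ge\mu_0$, and let $\gamma\in C^2([0,\tau])$ satisfy $|\gamma'|\le\mu^2$ and $|\gamma''|\le\mu^3$. Put $\varphi:=e^{A\eta}-1$ and $\Phi:=\mu\varphi-\gamma$. Then
\begin{equation}\label{eq:carleman}
\mu^3\|e^\Phi p\|_{L^2(Q)}^2\le C\|e^\Phi(p_t+\Delta p)\|_{L^2(Q)}^2+C\mu^3\|e^\Phi p\|_{L^2(Q_\omega)}^2
\end{equation}
for every $p\in H^{2,1}(Q)$ that vanishes on the lateral boundary and near $t=0$ and $t=\tau$.
\end{lemma}

\begin{proof}
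The spatial derivatives of $\eta$ up to order four, as well as $\eta_t$ and $\nabla\eta_t$, are uniformly bounded. Also $|\nabla\eta|\ge c$ outside $\omega$. By density, we may assume that the pullback of $p$ to $G$ is smooth.

Put $w=e^\Phi p$, $E=e^{A\eta}\ge1$ and $\Psi=|\nabla\Phi|^2+\gamma'$. Then
\begin{equation}\label{eq:split}
e^\Phi(p_t+\Delta p)=P_1w+P_2w-\mu\varphi_tw,
\end{equation}
where $P_1w=\Delta w+\Psi w$ and $P_2w=w_t-2\nabla\Phi\cdot\nabla w-(\Delta\Phi)w$. Let $V_\nu$ be the normal velocity of $\partial G(t)$, so that $w_t=-V_\nu\partial_\nu w$ there. Integration by parts yields
\begin{align*}
(P_1w,P_2w)={}&\iint_Q\Big[2D^2\Phi(\nabla w,\nabla w)+\Big(2D^2\Phi(\nabla\Phi,\nabla\Phi)-\tfrac12\Psi_t-\tfrac12\Delta^2\Phi\Big)w^2\Big]\\
&-\int_0^\tau\!\!\int_{\partial G(t)}\big(\partial_\nu\Phi+\tfrac12V_\nu\big)|\partial_\nu w|^2.
\end{align*}
On the boundary, $-\partial_\nu\Phi=\mu A|\nabla\eta|\ge c\mu$ and $V_\nu$ is bounded. The boundary contribution is therefore nonnegative for large $\mu$.

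In the rest of the proof, $C$ is independent of $A$, while $C_A$ may depend on it. Since $D^2\Phi=\mu E(A^2\nabla\eta\otimes\nabla\eta+AD^2\eta)$ and $|\Psi_t|\le C_A\mu^2+\mu^3$,
\[
(P_1w,P_2w)\ge\iint_Q\big[\mu^3A^3E^3(2A|\nabla\eta|^4-C)-C_A\mu^2\big]w^2-C\mu A\iint_QE|\nabla w|^2.
\]
The identity $\iint E|\nabla w|^2=-\iint EwP_1w+\iint(E\Psi+\frac12\Delta E)w^2$ gives
\[
C\mu A\iint_QE|\nabla w|^2\le\tfrac12\|P_1w\|^2+\iint_Q(C\mu^3A^3E^3+C_A\mu^2)w^2.
\]
Consequently,
\[
\tfrac12\|P_1w+P_2w\|^2\ge\iint_Q\big[\mu^3A^3E^3(2A|\nabla\eta|^4-C)-C_A\mu^2\big]w^2.
\]
Fix $A$ so that $2A|\nabla\eta|^4-C\ge1$ outside $\omega$. Using \eqref{eq:split} and taking $\mu_0$ large enough to absorb the terms of order $\mu^2$, we obtain \eqref{eq:carleman}.
\end{proof}

The weight $\varphi$ vanishes on the moving boundary. This gives a polynomial bound in the layer $N_\tau:=\{y\in\Omega:\operatorname{dist}(y,\Gamma)<\tau\}$, although the bound on the control is exponential.

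\begin{lemma}\label{lem:nominal}
There is $K\ge1$ such that, for all small $\tau$ and all $\hat X\in\mathcal U$, there is a linear operator
\[
F_\tau(\hat X):L^2(\hat X(0,\Omega))\to L^2(\Gamma_0\times(0,\tau))
\]
of norm at most $e^{K/\tau}$ with the following property. The solution $\hat u$ for the motion $\hat X$ and the control $F_\tau(\hat X)u_0$, and its pullback $\hat v=\hat u\circ\hat X$, satisfy
\begin{equation}\label{eq:nominal}
\|\hat u(\tau)\|\le e^{-1/\tau}\|u_0\|,\qquad \|\nabla\hat v\|_{L^2(N_\tau\times(0,\tau))}\le C\tau^{-2}\|u_0\|.
\end{equation}
\end{lemma}

\begin{proof}
In Lemma~\ref{lem:carleman}, choose
\[
B=16(1+\max\varphi),\qquad \mu=B/\tau,\qquad \gamma(t)=B\mu\,(t/\tau-1/2)^2.
\]
The conditions on $\mu$ and $\gamma$ hold for small $\tau$, and $\Phi\le-\mu$ when $|t-\tau/2|\ge\tau/4$. On $Q_J:=Q\cap\{\tau/2<t<\tau/2+\tau^2\}$ we have $\Phi\ge-B^2\tau\ge-1$.

Let $p$ solve $p_t+\Delta p=H\in L^2(Q)$ with zero lateral data and $p(\tau)=p_\tau\in L^2(G(\tau))$. The energy estimate gives $\|p\|_{L^2(Q)}\le\|p_\tau\|+\|H\|$. Apply \eqref{eq:carleman} to $\theta(t)p$, where $\theta\in C_c^\infty(0,\tau)$ equals one on $[\tau/4,3\tau/4]$, $0\le\theta\le1$ and $|\theta'|\le C/\tau$. Since $\varphi\ge0$, we find
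\begin{equation}\label{eq:dual}
\|p\|_{L^2(Q_J)}\le C\big(\|e^{\mu\varphi}H\|+e^{B\mu}\|p\|_{L^2(Q_\omega)}+e^{-\mu}\|p_\tau\|\big).
\end{equation}

Let $g\in L^2(Q)$ be supported in $Q_J$. By \eqref{eq:dual}, the map
\[
\big(e^{\mu\varphi}H,\ e^{B\mu}p|_{Q_\omega},\ e^{-\mu}p_\tau\big)\longmapsto\iint_Qgp
\]
is a linear functional of norm at most $C\|g\|$ on a subspace of a Hilbert space. Its Riesz representative in the closure of that subspace gives $(z,f,z_1)$, linear in $g$, such that
\begin{gather}
\iint_Qgp+\iint_{Q_\omega}fp=\int_{G(\tau)}z_1p_\tau-\iint_QzH,\label{eq:transp}\\
\|e^{-\mu\varphi}z\|+e^{-B\mu}\|f\|+e^{\mu}\|z_1\|\le C\|g\|.\label{eq:zbound}
\end{gather}
Since $H$ and $p_\tau$ are arbitrary, \eqref{eq:transp} identifies $z$ as the solution of $z_t-\Delta z=g+\mathbf 1_\omega f$ with zero initial and lateral data, and shows that $z(\tau)=z_1$.

Let $u^0$ be the solution of \eqref{eq:plant} for the motion $\hat X$ with $U=0$, extended by zero to $G(t)$. Let $\zeta(t)$ equal one for $t\le\tau/2$, vanish for $t\ge\tau/2+\tau^2$, and be affine in between. Take $g=-\zeta'u^0$, so that $\|g\|\le\tau^{-1}\|u_0\|$. On $\hat X(t,\Omega)$, the function $\hat u:=\zeta u^0+z$ solves \eqref{eq:plant} with initial state $u_0$ and control
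\[
F_\tau(\hat X)u_0:=\partial_\nu z|_{\Gamma_0}.
\]
By maximal regularity and the trace theorem, this control has norm at most $C(\|g\|+\|f\|)\le e^{K/\tau}\|u_0\|$. The first inequality in \eqref{eq:nominal} follows from $\hat u(\tau)=z_1$ and \eqref{eq:zbound}.

On $\hat X(t,N_{2\tau})$ we have $\mu\varphi\le C\mu\tau=CB$. Hence \eqref{eq:zbound} gives $\|\hat v\|_{L^2(N_{2\tau}\times(0,\tau))}\le C\tau^{-1}\|u_0\|$. Test \eqref{eq:pullback} with $\xi^2\hat v$, where $\xi(y)$ equals one on $N_\tau$, vanishes outside $N_{2\tau}$, and satisfies $|\nabla\xi|\le C/\tau$. This yields
\[
\|\nabla\hat v\|_{L^2(N_\tau\times(0,\tau))}\le C\|u_0\|+C\tau^{-1}\|\hat v\|_{L^2(N_{2\tau}\times(0,\tau))}\le C\tau^{-2}\|u_0\|.\qedhere
\]
\end{proof}

\subsection{Decay estimate over one sampling interval}
We now apply the same control when the true motion departs from the forecast. Put $\Lambda_*(r):=\min\{\Lambda(r),r\}$.

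\begin{lemma}\label{lem:step}
Let $X,\hat X\in\mathcal U$ coincide on $(-\infty,0]$. For all small $\tau$, the solution for the motion $X$ and the control $F_\tau(\hat X)u_0$ satisfies
\[
\|u(\tau)\|\le e^{-\Lambda_*(1/\tau)/4}\|u_0\|.
\]
\end{lemma}

\begin{proof}
Let $Y=X-\hat X$. Applying norm-one linear functionals on $C^4$ to $Y/2$ and using \eqref{eq:rho}, we get $\|Y(t)\|_{C^4}\le2\rho(\tau)$ for $t\le\tau$. A backward Taylor expansion then gives $\|Y_t(t)\|_{C^4}\le4\rho(\tau)/h+M_2h$ for every $h>0$. Thus
\[
\delta:=\sup_{0\le t\le\tau}\big(\|Y(t)\|_{C^4}+\|Y_t(t)\|_{C^4}\big)\le C\rho(\tau)^{1/2}.
\]
In particular, $\delta\le\tau^2$ for small $\tau$, by \eqref{eq:taylor}.

Let $\chi_\tau$ be a cutoff that equals one on $\{|\dd|<\tau/2\}$, is supported in $\{|\dd|<\tau\}$, and has derivatives of order $j$ bounded by $C_j\tau^{-j}$. Define
\[
\tilde X:=\hat X+\chi_\tau Y.
\]
Since $|D(\chi_\tau Y)|\le C\delta/\tau\le\kappa/2$, each $\tilde X(t)$, $0\le t\le\tau$, is a diffeomorphism of $\R^d$. The map $X(t)^{-1}\circ\tilde X(t)$ is the identity near $\partial\Omega$, so it preserves the component $\Omega$ of $\R^d\setminus\partial\Omega$. Hence $\tilde X(t,\Omega)=X(t,\Omega)$, and $\tilde X$ is another parametrization of the true domain.

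Write $(\tilde a,\tilde\beta)$ and $(\hat a,\hat\beta)$ for the coefficients in \eqref{eq:pullback} associated with $\tilde X$ and $\hat X$. They agree in $\Omega\setminus N_\tau$ and differ by at most $C\delta\tau^{-2}\le C$ in $N_\tau$. The function $w:=u\circ\tilde X-\hat v$ has zero initial and boundary data and solves
\[
\mathcal L_{\tilde X}w=\dv\big((\tilde a-\hat a)\nabla\hat v\big)+(\tilde\beta-\hat\beta)\cdot\nabla\hat v.
\]
The energy estimate and \eqref{eq:nominal} give $\|w(\tau)\|\le C\delta\tau^{-4}\|u_0\|$. Therefore
\begin{equation}\label{eq:robust}
\|u(\tau)\|\le C\big(\delta\tau^{-4}+e^{-1/\tau}\big)\|u_0\|.
\end{equation}
By \eqref{eq:taylor} with $n=17$, the factor on the right is at most $\frac12\rho(\tau)^{1/4}+\frac12e^{-1/(4\tau)}$ for small $\tau$. This proves the lemma.
\end{proof}

\subsection{Stabilization in finite time and over an infinite horizon}
Fix a rule that assigns to each admissible past one continuation in $\mathcal U$. Let $t_0=0$ and $t_{k+1}=t_k+\tau_k$ be sampling times, and let $\hat X_k$ be the continuation assigned to $X|_{(-\infty,t_k]}$. The feedback is
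\begin{equation}\label{eq:feedback}
U(t)=\big[F_{\tau_k}\big(\hat X_k(t_k+\cdot)\big)u(t_k)\big](t-t_k),\qquad t_k<t<t_{k+1}.
\end{equation}
It is causal and linear in the state. Remark~\ref{rem:taylor} gives explicit forecasts.

As in \cite{lebeau,coron}, we let the gains grow on successive intervals. The growth in each step is limited by the decay that Lemma~\ref{lem:step} provides.

\begin{theorem}\label{thm:positive}
Suppose that $I<\infty$. For every sufficiently large $r_0$, there are sampling times converging to some $T_*\le C\Theta(r_0/2)$ such that the feedback \eqref{eq:feedback}, extended by zero after $T_*$, gives
\[
u(t)=0\quad(t\ge T_*),\qquad \sup_{t\ge0}\|u(t)\|+\|U\|\le e^{Cr_0}\|u_0\|
\]
for all $X\in\mathcal U$ and all $u_0$.
\end{theorem}

\begin{proof}
Define $r_{k+1}=r_k+\Lambda_*(r_k)/(8K)$ and $\tau_k=1/r_k$. For large $r_0$ we have $r_k+1/(8K)\le r_{k+1}\le2r_k$. Since $x\Lambda_*(x)$ is increasing,
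\[
\tau_k=\frac{8K(r_{k+1}-r_k)}{r_k\Lambda_*(r_k)}\le8K\int_{r_k}^{r_{k+1}}\frac{dx}{(x/2)\Lambda_*(x/2)}.
\]
Summing and using $1/\Lambda_*(x)\le1/\Lambda(x)+1/x$, we get $T_*=\sum_k\tau_k\le16K\Theta(r_0/2)$. This is at most one for large $r_0$.

Lemma~\ref{lem:step} gives $\|u(t_k)\|\le e^{-2K(r_k-r_0)}\|u_0\|$. The control on the $k$th interval therefore has norm at most
\[
e^{Kr_k}e^{-2K(r_k-r_0)}\|u_0\|\le e^{Kr_0}e^{-k/8}\|u_0\|.
\]
Thus $\|U\|\le Ce^{Kr_0}\|u_0\|$, and \eqref{eq:energy} bounds the state. Continuity in time gives $u(T_*)=0$.
\end{proof}

With a constant sampling period no integral condition is needed, and the gains may be approximate, as they are in operator learning.

\begin{corollary}\label{cor:rapid}
Whether or not $I<\infty$, there is $\varepsilon^*>0$ with the following property. For every $\lambda>0$, there are $\tau$ and $C_\lambda$ such that \eqref{eq:feedback} with $\tau_k=\tau$ gives
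\[
\|u(t)\|\le C_\lambda e^{-\lambda t}\|u_0\|,\qquad t\ge0,\quad X\in\mathcal U.
\]
The estimate persists if each gain $F$ is replaced by a map $\hat F$ with $\|\hat Fg-Fg\|\le\varepsilon^*\|g\|$ for all $g$.
\end{corollary}

\begin{proof}
Choose $\tau$ so small that the factor in Lemma~\ref{lem:step} is at most $1/4$ and $\lambda\tau\le\log2$. By \eqref{eq:energy}, $\|u(t_{k+1})\|\le(1/4+C\varepsilon^*)\|u(t_k)\|$. Take $\varepsilon^*=1/(4C)$, and use \eqref{eq:energy} again between sampling times.
\end{proof}

\begin{remark}
If the motion is announced a fixed positive time in advance, we may take $\hat X_k=X$ on each sampling interval once $r_0$ is large. Then $\delta=0$ in \eqref{eq:robust}, and the proof of Theorem~\ref{thm:positive} works with $\Lambda_*(r)=r$ for every $(M_n)$. The obstruction below is therefore caused by the lack of preview alone.
\end{remark}

\section{Obstruction to finite-time stabilization}\label{sec:negative}
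We now construct motions that defeat a given causal law. They consist of short inward pulses of the boundary, each of which may be present or absent.

\subsection{Boundary pulses}
Fix $\varepsilon_0\in(0,1]$ so that $\|X-\id\|_M\le\varepsilon_0$ implies $|DX-\mathrm{Id}|\le\min\{1/4,1-\kappa\}$. For $0<\varepsilon\le\varepsilon_0$, let
\[
\mathcal U_\varepsilon:=\{X\in\mathcal U:\ X(t)=\id\text{ for }t\le0,\ \|X-\id\|_M\le\varepsilon\}.
\]
Fix a base motion $X\in\mathcal U_\varepsilon$ with $\|X-\id\|_M<\varepsilon$, and a time $\bar T>0$. Let $\Sigma\subset\Gamma$ be a closed geodesic ball with center $q_*$ and small radius $R_*$. Near $\Gamma$, put
\[
\chi:=c_*\big(R_*^2-\operatorname{dist}_\Gamma(\pi(\cdot),q_*)^2\big)_+^5\,\chi_0(\dd),\qquad V:=\chi\nabla\dd,
\]
where $\chi_0\ge0$ is a smooth cutoff with small support that equals one near zero. Extended by zero, $V$ belongs to $C^4$ and vanishes on $\mathcal O$. When $d=1$, the set $\Sigma$ is a point. Choose $c_*>0$ so that
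\begin{equation}\label{eq:slack}
\|X-\id\|_M+\|V\|_{C^4}\le\varepsilon.
\end{equation}
In this subsection and the next, constants may depend on $X$, $V$ and $\bar T$.

For small $\tau$, take $h$ as in \eqref{eq:rho} with $h(\tau/16)\ge\rho(\tau/16)/2$, and set
\[
b_\tau(t):=M_0^{-3}\,h(t/4)^2\,h(\tau/8-t/4)^2.
\]
Assumption~\ref{as:M} implies $M_iM_j\le M_0M_{i+j}$, so Leibniz's rule gives $|b_\tau^{(n)}|\le M_n$. Moreover,
\begin{equation}\label{eq:pulse}
\operatorname{supp}b_\tau\subset[0,\tau/2],\qquad 0\le b_\tau\le M_2\tau^2,\qquad H_\tau:=b_\tau(\tau/4)\ge c\rho(\tau/16)^4.
\end{equation}
A \emph{pulse} at time $t_0\in[0,\bar T]$ is the perturbation $b_\tau(t-t_0)V(y)$. By \eqref{eq:slack}, adding finitely many pulses with disjoint time supports to $X$ gives a motion in $\mathcal U_\varepsilon$.

We pull back all solutions by the base motion $X$. A solution for the pulsed motion then satisfies $\mathcal L_Xv=0$ in
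\[
\Omega'(t):=X(t)^{-1}\big((X(t)+bV)(\Omega)\big),\qquad b=b_\tau(t-t_0).
\]
Define the thin layer $Z_\tau:=\{y:\pi(y)\in\Sigma,\ 0<\dd(y)\le\tau\}$.

\begin{lemma}\label{lem:geometry}
For small $\tau$, we have $\Omega'(t)\subset\Omega$ and $\partial\Omega'(t)\setminus\Gamma_0\subset\Gamma\cup Z_\tau$. Moreover, $\Omega\setminus\Omega'(t)$ contains the set $\{0<\dd\le b\chi/3\}$.
\end{lemma}

\begin{proof}
For $0\le\theta\le1$, put $X_\theta=X(t)+\theta bV$ and $y(\theta)=X_\theta^{-1}(X(t,y))$. Then $y(0)=y$, and $y\in\Omega'(t)$ exactly when $y(1)\in\Omega$. Also,
\[
y'(\theta)=-b\,\big[\chi\,(DX_\theta)^{-1}\nabla\dd\big](y(\theta)).
\]
Points where $\chi=0$ do not move. Along the other trajectories $|\frac d{d\theta}\log\chi|\le Cb$, so $\chi$ changes by at most a factor of two. Since $|DX_\theta-\mathrm{Id}|\le1/4$, the derivative $-\frac d{d\theta}\dd(y(\theta))$ lies between $\frac23b\chi(y(\theta))$ and $\frac43b\chi(y(\theta))$. Hence
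\[
\tfrac13b\chi(y)\le\dd(y)-\dd(y(1))\le\tfrac83b\chi(y)\le\tau,
\]
which gives all three assertions.
\end{proof}

Let $S(t,t_0)$ be the evolution operator with $U=0$ for the base motion. Let $S'(t,t_0)$ be the one for the motion with a pulse at $t_0$. Put
\[
t_1=t_0+\tau,\qquad \mathcal D:=S(t_1,t_0)-S'(t_1,t_0).
\]
We measure the positivity of a state $g\in L^2(\Omega)$ near $\Sigma$ by
\[
[g]_{t_0,\tau}:=\inf\Big\{\frac{(S(t,t_0)g)(y)}{\dd(y)}:\ y\in Z_\tau,\ t_0<t\le t_0+\tau\Big\}.
\]
This quantity is superadditive in $g$ and nonincreasing in $\tau$. The next lemma shows that $\mathcal D$ preserves this positivity, whatever the size and sign of $g$ elsewhere.

\begin{lemma}\label{lem:pulse}
There is $C_1$ such that, with $L(r):=C_1\Lambda(16r)$,
\[
[\mathcal Dg]_{t_1,\tau}\ge4e^{-L(1/\tau)}[g]_{t_0,\tau}
\]
whenever $\tau$ is small, $\rho(\tau/16)>0$ and $[g]_{t_0,\tau}>0$.
\end{lemma}

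\begin{proof}
\emph{Step 1: reduction to a positive solution.} Let $\bar v(t):=S(t,-1)1\ge0$. By Hopf's lemma and \eqref{eq:local}, $C_2^{-1}\dd\le\bar v\le C_2\dd$ near $\Gamma$ for $0\le t\le\bar T+2$.

The function $W_g(t):=S(t,t_0)g-S'(t,t_0)g$ solves the equation in $\Omega'(t)$, with zero initial data and zero flux on $\Gamma_0$. On the rest of the boundary it equals $S(t,t_0)g$, which is at least $[g]_{t_0,\tau}\dd$ by Lemma~\ref{lem:geometry}. On the same set, $W_{\bar v(t_0)}\le C_2\dd$. The maximum principle gives
\begin{equation}\label{eq:compare}
\mathcal Dg\ge C_2^{-1}[g]_{t_0,\tau}\,\mathcal D\bar v(t_0)\quad\text{in }\Omega.
\end{equation}

Let $t_*=t_0+\tau/4$. For nonnegative data, the solution in $\Omega'(t)$ lies below the solution in $\Omega$. Using this on $[t_0,t_*]$ and again on $[t_*,t_1]$, we obtain
\[
S'(t_1,t_0)\bar v(t_0)\le S(t_1,t_*)\big(\mathbf 1_{\Omega'(t_*)}\bar v(t_*)\big).
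\]
Therefore
\begin{equation}\label{eq:removed}
S(t,t_1)\mathcal D\bar v(t_0)\ge v^*(t):=S(t,t_*)\big(\mathbf 1_{\Omega\setminus\Omega'(t_*)}\bar v(t_*)\big),\qquad t\ge t_1.
\end{equation}

\emph{Step 2: a ball in the removed region.} Fix $y_1\in Z_\tau$ and $t_2\in(t_1,t_1+\tau]$. Choose $q_0\in\Sigma$ with
\[
\operatorname{dist}_\Gamma(q_0,\pi(y_1))\le2\sqrt\tau,\qquad \operatorname{dist}_\Gamma(q_0,q_*)\le R_*-2\sqrt\tau.
\]
Then $\chi\ge c\tau^{5/2}$ on $B(q_0,2\tau)$. By Lemma~\ref{lem:geometry}, the set $\Omega\setminus\Omega'(t_*)$ contains the tangent ball $B(q_0-\delta\nu(q_0),\delta)$, where $\delta:=cH_\tau\tau^{5/2}\le\tau$ and $c$ is small.

\emph{Step 3: spreading of positivity.} We use an expanding barrier of Krylov--Safonov type \cite{krylov}. Let $q(t)$, $t_*\le t\le t_2$, move in $\Gamma$ from $q_0$ to $\pi(y_1)$ with speed at most $C/\sqrt\tau$. Put
\[
\ell(t)=\delta^2+t-t_*,\qquad o(t)=q(t)-\sqrt{\ell(t)}\,\nu(q(t)),\qquad \xi=1-\frac{|y-o(t)|^2}{\ell(t)}.
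\]
Here $\ell\le2\tau$, so $|o'|\le C\ell^{-1/2}$ and the balls $\{\xi>0\}$ lie in $\Omega$, away from $\Gamma_0$. In these balls, $|\mathcal L_X\xi|\le C/\ell$ and $a_X\nabla\xi\cdot\nabla\xi\ge c(1-\xi)/\ell$. For $\psi:=\ell^{-N}(e^{A\xi}-1)$, it follows that
\[
\ell^{N+1}\mathcal L_X\psi\le-N(e^{A\xi}-1)+Ae^{A\xi}\big(C-cA(1-\xi)\big).
\]
Choose $A\ge1$ so that the last term is nonpositive for $\xi\le1/2$. Then choose $N$ so that the right-hand side is nonpositive for $1/2\le\xi\le1$. Extended by zero outside the balls, $\psi$ is a weak subsolution.

In the initial ball, $\dd\ge\delta\xi/2$. Hence $\psi(t_*)\le C\delta^{-2N-1}v^*(t_*)$, and the maximum principle gives $v^*\ge c\delta^{2N+1}\psi$. Since $\dd(y_1)\le\tau\le\sqrt{\ell(t_2)}\le1$,
\[
\psi(y_1,t_2)\ge\xi(y_1,t_2)\ge\dd(y_1)/\sqrt{\ell(t_2)}\ge\dd(y_1).
\]
Together with \eqref{eq:compare} and \eqref{eq:removed}, this proves
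\[
[\mathcal Dg]_{t_1,\tau}\ge c\,(H_\tau\tau^{5/2})^{2N+1}[g]_{t_0,\tau}.
\]
The lemma follows from \eqref{eq:pulse} and the bound $\Lambda(r)\ge\log r$ for large $r$.
\end{proof}

Over the same time span, the actuator has only an exponentially small effect near $\Gamma$. We prove this by Davies' weighted energy method \cite{davies}.

\begin{lemma}\label{lem:remote}
There is $c_0>0$ such that the following holds for small $\tau$. Let $E$ be the state at time $t_1=t_0+\tau$ produced from the zero state at $t_0$ by a control $U$, with or without the pulse. Then
\[
|S(t,t_1)E|\le e^{-c_0/\tau}\|U\|\,\dd\quad\text{on }Z_\tau,\qquad t_1\le t\le t_1+\tau.
\]
\end{lemma}

\begin{proof}
Extend $U$ by zero after $t_1$, and let $u$ be the solution in physical coordinates. Fix a smooth function $\zeta(x)$ that vanishes near $\Gamma_0$ and equals one outside a compact subset of $\mathcal O$. For $\mu\ge1$, the function $w=e^{\mu\zeta}u$ satisfies
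\[
\tfrac12\tfrac d{dt}\|w\|^2+\|\nabla w\|^2=\mu^2\|w\nabla\zeta\|^2+\int_{\Gamma_0}Uw.
\]
The trace inequality and Gronwall's lemma give $\|w(t)\|\le Ce^{C\mu^2\tau}\|U\|$ for $t\le t_0+2\tau$. Taking $\mu=c/\tau$ with $c$ small, we obtain
\[
\|u(t)\|_{L^2(\Omega(t)\setminus\mathcal O)}\le Ce^{-c/(2\tau)}\|U\|.
\]
The pulse vanishes after $t_0+\tau/2$. We may thus apply \eqref{eq:local} with $h=\sqrt\tau/4$ at the points of $Z_\tau\times[t_1,t_1+\tau]$. Integrating the resulting gradient bound along normals to $\Gamma$ proves the lemma.
\end{proof}

\subsection{A lower bound on the control time}
Fix an initial state and a causal law on $[0,T]$, where $T\le\bar T$. Write $U^{X'}$ for the control and $v^{X'}$ for the pulled-back state associated with a motion $X'$.

\begin{lemma}\label{lem:train}
Let $0\le t_0<T$, and suppose that $[v^X(t_0)]_{t_0,\bar\tau}\ge\bar a$ for some $\bar a,\bar\tau>0$. Assume that
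\[
v^{X'}(T)=0,\qquad \|U^{X'}\|_{L^2(\Gamma_0\times(t_0,T))}\le R
\]
for every $X'$ obtained from $X$ by adding finitely many disjoint pulses at times in $[t_0,T)$. If $R\ge R_0$, then
\begin{equation}\label{eq:train}
I(C\log R)\le C\Big(T-t_0+\frac1{\log R}\Big).
\end{equation}
Here $C$ and $R_0$ may depend on $\bar a$ and $\bar\tau$, but not on $T$, $R$ or the law.
\end{lemma}

\begin{proof}
Let $r_*:=(4/c_0)\log R$, and consider the closed set
\[
\mathcal G:=\{r\ge r_*:L(r)\le c_0r/4\}.
\]
Let $r_1=\min\mathcal G$, and let $r_{k+1}$ be the least element of $\mathcal G$ that is at least $r_k+4L(r_k)/c_0$. The sequence stops if there is no such element, and it is empty if $\mathcal G$ is empty. Put $\tau_k=1/r_k$ and $t_k=t_{k-1}+\tau_k$. We show that every $t_k$ is less than $T$.

For $\sigma\in\{0,1\}^k$, define
\[
X^\sigma:=X+\sum_{j=1}^k\sigma_jb_{\tau_j}(t-t_{j-1})V,\qquad g_k:=\sum_{\sigma\in\{0,1\}^k}(-1)^{\sigma_1+\dots+\sigma_k}\,v^{X^\sigma}(t_k),
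\]
with $g_0=v^X(t_0)$. By causality, the state at time $t_{k-1}$ does not depend on $\sigma_k$. Since the plant is linear,
\begin{equation}\label{eq:recursion}
g_k=\mathcal D_kg_{k-1}+\sum_{\sigma\in\{0,1\}^k}\pm E^\sigma.
\end{equation}
Here $\mathcal D_k$ is the operator $\mathcal D$ for the $k$th pulse, and $E^\sigma$ is the response from the zero state to $U^{X^\sigma}$ on $(t_{k-1},t_k)$. No linearity of the law is used.

Assume inductively that
\begin{equation}\label{eq:induction}
t_{k-1}<T,\qquad [g_{k-1}]_{t_{k-1},\tau_k}\ge2^{k-1}e^{-c_0r_k/4}.
\end{equation}
For $k=1$ this holds when $R_0$ is large, because $e^{-c_0r_1/4}\le1/R$. Since $r_k\in\mathcal G$,
\[
Re^{-c_0r_k}\le e^{-3c_0r_k/4}\le e^{-L(r_k)-c_0r_k/4}.
\]
Applying Lemmas~\ref{lem:pulse} and~\ref{lem:remote} to \eqref{eq:recursion}, we obtain
\[
[g_k]_{t_k,\tau_k}\ge2^{k+1}e^{-L(r_k)-c_0r_k/4}-2^kRe^{-c_0r_k}\ge2^ke^{-L(r_k)-c_0r_k/4}.
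\]
In particular, $g_k\ne0$. All the states vanish from time $T$ on, so $t_k<T$. If $r_{k+1}$ exists, its definition and the inequality $\tau_{k+1}\le\tau_k$ give \eqref{eq:induction} for $k+1$.

It follows that $\sum_k1/r_k\le T-t_0$. The intervals $[r_k,r_k+4L(r_k)/c_0)$ cover $\mathcal G$. As $L$ is nondecreasing, the $k$th interval contributes at most $4/(c_0r_k)$ to $\int dr/(rL(r))$. On $[r_*,\infty)\setminus\mathcal G$, the integrand is at most $4/(c_0r^2)$. Hence
\[
\frac{I(16r_*)}{C_1}=\int_{r_*}^\infty\frac{dr}{rL(r)}\le\frac4{c_0}\Big(T-t_0+\frac1{r_*}\Big),
\]
which proves \eqref{eq:train}.
\end{proof}

\subsection{The threshold}
When $I=\infty$, Lemma~\ref{lem:train} excludes a uniform bound on the controls. By superposing trains of pulses, we obtain a single motion on which the law fails.

\begin{theorem}\label{thm:negative}
Suppose that $I=\infty$. Let $T>0$, $0<\varepsilon\le\varepsilon_0$ and $u_0\in L^2(\Omega)\setminus\{0\}$. For every causal law on $[0,T]$, there is $X\in\mathcal U_\varepsilon$ for which $u(T)\ne0$.
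\end{theorem}

\begin{proof}
Suppose that $u^X(T)=0$ for all $X\in\mathcal U_\varepsilon$. Let $T(X)\in(0,T]$ be the first time at which $u^X$ vanishes. Setting the control to zero after $T(X)$ preserves both causality and the final condition, so we assume this has been done.

We construct motions $X_j\in\mathcal U_\varepsilon$ and increasing times $T_j<T(X_j)$, starting from $X_0=\id$ and $T_0=0$, such that
\begin{equation}\label{eq:nested}
\begin{gathered}
X_{j+1}=X_j\text{ on }(-\infty,T_j],\qquad \|X_{j+1}-X_j\|_M\le2^{-j-1}\varepsilon,\\
\|U^{X_j}\|_{L^2(\Gamma_0\times(0,T_j))}\ge j.
\end{gathered}
\end{equation}
Given $X_j$ and $T_j$, take $X_j$ as the base motion, and let $v$ be its pulled-back state.

There is a point $(q_*,t_0)\in\Gamma\times(T_j,T)$ with $\partial_\nu v(q_*,t_0)\ne0$. Otherwise, the extension of $u^{X_j}$ by zero across $\Gamma(t)$ would solve the heat equation for $T_j<t<T$. Spatial analyticity and connectedness would force it to vanish, which contradicts $T_j<T(X_j)$.

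Since Lemma~\ref{lem:train} may be applied to the negatives of all states and controls, we can assume that $\partial_\nu v(q_*,t_0)<0$. Continue $v$ after $t_0$ with zero control. This continuation has a continuous gradient near $(q_*,t_0)$. Hence $[v(t_0)]_{t_0,\bar\tau}>0$ for a small ball $\Sigma$ centered at $q_*$ and a small $\bar\tau$. Choose the corresponding field $V$ with $\|V\|_{C^4}\le2^{-j-1}\varepsilon$.

As $I=\infty$, inequality \eqref{eq:train} fails for every large $R$. Some finite train of pulses therefore gives a motion $X_{j+1}$ whose control has norm greater than $j+1$ on $(t_0,T)$. This control vanishes after $T(X_{j+1})$. Its norm thus exceeds $j+1$ already on $(t_0,T_{j+1})$ for some $T_{j+1}<T(X_{j+1})$. This completes the construction.

By \eqref{eq:nested}, the motions $X_j$ converge in $\|\cdot\|_M$ to some $X_\infty\in\mathcal U_\varepsilon$, and $X_\infty=X_j$ on $(-\infty,T_j]$. Causality gives $\|U^{X_\infty}\|\ge j$ for every $j$. This is impossible, since $U^{X_\infty}$ is square integrable.
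\end{proof}

We can now state the main theorem.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:M} and~\ref{as:X}, the following statements about \eqref{eq:plant} are equivalent.
\begin{enumerate}
\item[\rm(i)] $I<\infty$.
\item[\rm(ii)] For every $T>0$, a linear causal feedback stabilizes the plant in time $T$ with finite cost.
\item[\rm(iii)] For some $T>0$, some $\varepsilon\in(0,\varepsilon_0]$ and some $u_0\ne0$, a causal law gives $u(T)=0$ for all $X\in\mathcal U_\varepsilon$.
\end{enumerate}
When they hold, there are $c,C>0$ such that, for all large $R$,
\begin{equation}\label{eq:mintime}
c\,\Theta(C\log R)\le\mathcal T(R)\le C\,\Theta(c\log R).
\end{equation}
\end{theorem}

\begin{proof}
If $I<\infty$, then $\Theta(r)\to0$. Theorem~\ref{thm:positive} therefore gives (ii) and the upper bound in \eqref{eq:mintime}. Clearly (ii) implies (iii), and (iii) implies (i) by Theorem~\ref{thm:negative}.

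For the lower bound, consider a law that stabilizes in time $T$ with cost $R$. Since $\Theta(r)\to0$, we need only treat small $T$. Take $X=\id$, $t_0=0$ and any fixed $\varepsilon$, $\Sigma$ and $V$. Let $u_0$ be the normalized positive first eigenfunction of $-\Delta$ with Dirichlet condition on $\Gamma$ and Neumann condition on $\Gamma_0$. Hopf's lemma gives $[u_0]_{0,\bar\tau}\ge\bar a>0$ for a small $\bar\tau$.

Apply Lemma~\ref{lem:remote} with $\tau=T$ and no pulse. Since $u(T)=0$, we get $\bar a\le Re^{-c_0/T}$, and so $1/\log R\le CT$. This is the classical short-time lower bound; compare \cite{miller}. Combined with \eqref{eq:train}, it yields $\Theta(C\log R)\le CT$.
\end{proof}

\section{Explicit criterion and examples}\label{sec:examples}
It remains to express the criterion in terms of $(M_n)$. We use the classical construction of cutoff functions by repeated convolution \cite[Theorem 1.3.5]{hormander}.

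Suppose that $0<a_j\le2/m_j$ for all $j\ge1$ and that $\sum_ja_j\le\tau$. Convolve the Heaviside function with all the densities $a_j^{-1}\mathbf 1_{[0,a_j]}$. The result is smooth, vanishes on $(-\infty,0]$ and equals one at $\tau$. Its $n$th derivative is bounded by $\prod_{j\le n}(2/a_j)$. After multiplication by $\prod_{j\ge1}(a_jm_j/2)$, this bound is at most $m_1\cdots m_n\le M_n$. Hence
\begin{equation}\label{eq:product}
\rho(\tau)\ge\prod_{j\ge1}\frac{a_jm_j}2.
\end{equation}

\begin{theorem}\label{thm:loglog}
The equivalent statements of Theorem~\ref{thm:main} hold if
\begin{equation}\label{eq:loglog}
\sum_{n\ge1}\frac{\log\log(3M_n)}{n^2}<\infty.
\end{equation}
If $M_n\ge c^n(n!)^s$ for some $c>0$ and $s>1$, then \eqref{eq:loglog} is also necessary.
\end{theorem}

\begin{proof}
For any nonnegative nondecreasing sequence $(\theta_n)$,
\begin{equation}\label{eq:abel}
\sum_n\frac{\theta_{n+1}-\theta_n}n<\infty\quad\Longleftrightarrow\quad\sum_n\frac{\theta_n}{n^2}<\infty.
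\end{equation}
This follows by comparing $1/n$ with $\sum_{k>n}k^{-2}$ and interchanging the sums.

For $r\ge3M_n$, inequality \eqref{eq:taylor} gives $\Lambda(r)\ge(n-1)\log r$. With $\theta_n=\log\log(3M_n)$, the interval $[3M_n,3M_{n+1}]$ thus contributes at most $(\theta_{n+1}-\theta_n)/(n-1)$ to $I$. Sufficiency follows from \eqref{eq:abel}.

Under the growth assumption, the inequality $m_n^n\ge M_n/M_0$ gives $m_n\ge cn^s$. Fix $s'\in(1,s)$, and choose $c_1$ with $c_1\sum_jj^{-s'}=1$. In \eqref{eq:product}, take $\tau=1/r$ and
\[
a_j=\min\{2/m_j,\ c_1r^{-1}j^{-s'}\}.
\]
If the $j$th factor is less than one, then $m_j\le Crj^{s'}$, and hence $j^{s-s'}\le Cr$. So there is a constant $P$ such that, for large $r$, every such index satisfies $m_j\le r^P$ and $a_jm_j/2\ge r^{-P}$. Therefore
\[
\Lambda(r)\le P\log r\cdot\#\{j:m_j\le r^P\}.
\]
For large $n$, the set $\{r:m_n\le r^P<m_{n+1}\}$ contributes at least
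\[
\frac{\log\log m_{n+1}-\log\log m_n}{Pn}
\]
to $I$. If $I<\infty$, then \eqref{eq:abel} shows that $\sum n^{-2}\log\log m_n$ converges. Finally, $M_n\le M_0m_n^n$ gives $\log\log(3M_n)\le\log\log m_n+\log n+C$ for large $n$. This proves \eqref{eq:loglog}.
\end{proof}

For example, take $M_0=1$ and $m_n=\exp(\exp(n^a))$ with $a>0$. Then $\log\log(3M_n)=n^a+O(\log n)$, so causal finite-time stabilization is possible exactly when $a<1$.

\begin{remark}\label{rem:taylor}
Under \eqref{eq:loglog}, the forecasts in \eqref{eq:feedback} can be Taylor polynomials. For $r=1/\tau$, let $n=n(r)$ satisfy $3M_n\le r<3M_{n+1}$, and expand $X$ to degree $n-1$ at the sampling time. Its coefficients are left derivatives, so they are known from the past. The error satisfies $\delta\le\tau^{n-2}$. The proof of \eqref{eq:robust} uses only uniform $C^4$ bounds on $\hat X-\id$ and $\hat X_t$ over the sampling interval, a lower Lipschitz bound, and the identity $\hat X=\id$ on $\mathcal O$. The Taylor polynomial inherits these properties from $X$. The proof of Theorem~\ref{thm:positive} then applies with $\Lambda(r)$ replaced by $(n(r)-1)\log r$.
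\end{remark}

\begin{corollary}\label{cor:gevrey}
Let $M_n=D^{n+1}(n!)^s$ with $D\ge1$ and $s\ge1$. Let $R(T)$ be the infimum of the costs of causal stabilization in time $T$. Then, for small $T$,
\[
\exp\big(c\,T^{-\max\{1,s-1\}}\big)\le R(T)\le\exp\big(C\,T^{-\max\{1,s-1\}}\big).
\]
\end{corollary}

\begin{proof}
If $s=1$, then \eqref{eq:taylor} gives $\rho(\tau)=0$ for $\tau<1/D$, so $\Theta(r)=1/r$ for large $r$.

Let $s>1$. By \eqref{eq:taylor}, $\rho(1/r)\le D(Dn^{s-1}/r)^n$. The choice $n=\lfloor(r/(eD))^{1/(s-1)}\rfloor$ gives $\Lambda(r)\ge cr^{1/(s-1)}$. Conversely, let $N=\lceil Cr^{1/(s-1)}\rceil$ and $a_j=2/m_{\max\{j,N\}}$, where $m_j=Dj^s$. For large $C$ we have $\sum_ja_j\le1/r$, and \eqref{eq:product} gives
\[
\rho(1/r)\ge(N!/N^N)^s\ge e^{-sN}.
\]
Thus $\Lambda(r)$ is comparable to $r^{1/(s-1)}$, and $\Theta(r)$ is comparable to $r^{-1/\max\{1,s-1\}}$. The result follows by inverting \eqref{eq:mintime}.
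\end{proof}

Finally, we return to the plant of \cite{izadi,yan}. Causal laws for it are defined as in Definition~\ref{def:causal}, with $l$ in place of $X$.

\begin{corollary}\label{cor:source}
Let $0<l_*<M_0$. Consider \eqref{eq:source} for all smooth $l:\R\to[l_*,\infty)$ with $|l^{(n)}|\le M_n$ for $n\ge0$. Causal finite-time stabilization is possible if and only if $I<\infty$, and it is then possible in every time. The bounds \eqref{eq:mintime}, Theorem~\ref{thm:loglog} and Corollary~\ref{cor:gevrey} hold for this plant as well.
\end{corollary}

\begin{proof}
The substitution $x\mapsto l(t)-x$ turns \eqref{eq:source} into \eqref{eq:plant} on $(0,l(t))$, with $\Gamma_0=\{0\}$.

For the positive results, take $\Omega=(0,l_*)$ and $X(t,y)=y+(l(t)-l_*)\zeta(y)$. Here $\zeta:\R\to[0,1]$ is smooth and nondecreasing, vanishes near $0$, and equals one near $l_*$. These motions satisfy Assumption~\ref{as:X} for the sequence $(CM_n)$. This change of sequence only shifts $\Lambda$ by a constant.

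For the negative results, take $\Omega=(0,l_0)$ with $l_*<l_0<M_0$. For small $\varepsilon$, every $X\in\mathcal U_\varepsilon$ gives an admissible boundary $l(t)=X(t,l_0)$. A causal law in $l$ then induces a causal law on $\mathcal U_\varepsilon$, and these are the only motions used in Section~\ref{sec:negative}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
For the constant-coefficient plant \eqref{eq:plant}, we have characterized the log-convex derivative bounds on the motion under which finite-time stabilization is possible without preview. The criterion depends neither on the dimension nor on the geometry or the coefficients. For classes containing a Gevrey class of order greater than one, it is the log-log condition \eqref{eq:loglog}, which lies far beyond analyticity. Gevrey order two, familiar from backstepping, is the point beyond which the lack of preview changes the order of the logarithmic control cost.

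The feedback uses the full state at the sampling times, the exact past of the motion, and actuation on all of $\Gamma_0$. We have not addressed noisy measurements of the boundary, a Neumann condition on the moving part, or the size of a neural operator that meets the tolerance in Corollary~\ref{cor:rapid}.

\end{document}
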